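# Learning on LoRAs of Unseen Rank: Polylogarithmic Training Rank Suffices for Analytic Finetuning Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that take LoRA weights as input have been observed to work at ranks they never saw in training. We ask how much low-rank adapters can teach about adapters of arbitrarily high rank. We consider LoRA with the $1/\text{rank}$ scaling and independently initialized components. We assume that the risk of each model is a bounded analytic function, with radius $\delta$, of an average over the initial components. We verify this, with $\delta$ independent of the layer dimensions, for gradient descent on one matrix with analytic losses and models, and for componentwise optimizers that see the update through Gaussian noise. From $N$ labeled adapters of chosen ranks at most $r$, with $\log N\le c\delta^2r$, the minimax excess risk of choosing between two models at infinite rank is
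$$N^{-1/2}\exp\Big(\Theta\Big(\sqrt{\log^3N/(\delta^2r)}\Big)\Big),$$
up to absolute constant factors. The upper bound holds at every target rank above $r$, and extends to general model classes through their Rademacher complexity. Thus training rank of order $\delta^{-2}\log^3N$ is sufficient, and in the worst case necessary, to match the rate of training at the target rank. The rate is attained by giving some training ranks negative weight. We also determine the worst-case error caused by training on a fixed number of ranks.

## 1 Introduction

A low-rank adapter (Hu et al., 2022) is a compact record of a finetuning run. Putterman et al. (2024) proposed Learning on LoRAs (LoL), in which a second model reads this record and predicts properties of the finetuned network or its data. Their GL-invariant models depend only on the product of the two factors, so they accept inputs of any rank. In one experiment they trained only at rank 4. GL-net and an MLP on the dense product then worked well up to rank 32 and worse at rank 1. An MLP on singular values did not transfer.

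This raises a basic question for the LoL program. Training an LoL model takes thousands of finetuning runs, and the adapters it meets later have ranks chosen by other people. *How large must the training ranks be if the model is to work at all ranks?*

The usual approach to such questions compares each finite size with a limit. Its errors decay polynomially in the training size, so the rank would have to grow polynomially with the number $N$ of examples. We show that a polylogarithmic rank suffices when the pipeline, from initialization through finetuning to prediction, is analytic in the sense of Definition 3.1. We call such problems *regular*. Throughout, adapters use the $1/\text{rank}$ scaling.

Our main result is an extrapolation formula. In a regular problem, the risk of every model at a high rank is close to one fixed signed combination of its risks at low ranks. Minimizing an empirical version of this combination gives a learning rule, and its guarantee does not require any model to fit the labels well. A lower bound over the class of regular problems shows that the resulting threshold $\log^3N$ is exact. Table 1 summarizes the results.

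**Table 1.** Worst-case excess risk at an unseen rank $R$, for two-model classes and fixed $\delta$ and $J$. In the rows marked "unlimited", the lower bound holds for every $N$ and the upper bound holds as $N\to\infty$.

| Training ranks | Assumption | Samples | Excess risk |
|---|---|---|---|
| $1,\dots,r$ | Frobenius-Lipschitz labels | unlimited | $\Omega(r^{-1/2})$ at $R=2r$ |
| $r$ | regular | unlimited | $\Theta(\lvert 1/R-1/r\rvert)$ |
| $r_1,\dots,r_J$ | regular | unlimited | $\Theta(\prod_i\lvert 1/R-1/r_i\rvert)$ |
| $1,\dots,r$ | regular | unlimited | $e^{-\Theta(r)}$ at $R=\infty$ |
| $1,\dots,r$ | regular | $\log N\le c\delta^2r$ | $N^{-1/2}e^{\Theta(\sqrt{\log^3N/r})}$ at $R=\infty$ |

## 2 Background and Related Work

**LoRAs of different ranks.** Putterman et al. (2024) prove invariance and universality at a fixed rank, and study unseen ranks experimentally. Grävinghoff et al. (2026) train an autoencoder on adapters of mixed ranks. Malladi et al. (2023) show that LoRA approximately preserves the kernel of full finetuning, at a rank of order $\varepsilon^{-2}$ up to logarithms. Andrews and Forbes (2022) show that polynomials of low complexity are determined by their exact values on low-rank matrices. None of these results bounds the risk at an unseen rank from noisy examples.

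**Size generalization.** Levin et al. (2025) obtain transfer across input sizes from continuity in a limit space, with polynomial rates. Proposition 3 shows that Lipschitz continuity alone cannot give more in our setting. To our knowledge, neither an exponential guarantee nor a minimax rate was known for generalization across ranks.

**Expansions and extrapolation.** We treat the rank-one components as particles, as mean-field theory treats neurons (Mei et al., 2018). Expansions of any fixed order in the inverse number of particles are known (Chassagneux et al., 2022). Cancelling their terms by combining several sizes is Richardson extrapolation, or the generalized jackknife (Jiao and Han, 2020; Bach, 2021; Koltchinskii, 2022). The upper bounds of Theorem 4 are in this tradition. Our main results need expansions of growing order, which we obtain from the decomposition of Hoeffding (1948). Low et al. (2019) use Chebyshev nodes to keep extrapolation well conditioned.

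**The polynomial method.** Reading an expectation as a polynomial in an inverse size parameter is central to work of Zhandry (2012) and Chen et al. (2024). A cubic threshold also appears in the quantum collision problem (Brassard et al., 1998; Aaronson and Shi, 2004). That analogy suggested the collision-counting polynomials in our lower bound.

## 3 Learning Across Ranks

### 3.1 The learning problem

An adapter of rank $j$ represents the update
$$X=\frac1jUV^\top=\frac1j\sum_{k=1}^ju_kv_k^\top .$$
We call $(u_k,v_k)$ a *component*. With several adapted matrices, a component holds one pair for each matrix. The components are initialized independently from a fixed law. Each is then updated by the same rule, which may use its own state and the current $X$, but not $j$. For gradient descent, this means scaling the learning rate by $j$. For Adam it holds by scale invariance, once the stabilizing constant is scaled by $1/j$.

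A *task* specifies the finetuning data and hyperparameters. It is drawn independently of the initialization and the rank. A label $y$ is then drawn from a law that depends on the task and the final update. It could be an attribute of the data or a noisy evaluation score.

An LoL model is a function $f(X)$, and is therefore GL-invariant. For a loss with values in $[0,1]$, let $\mathcal L_j(f)$ be its expected loss on adapters of rank $j$. Write $\mathcal L_\infty(f)=\lim_j\mathcal L_j(f)$ and $1/\infty=0$. Given a class $\mathcal F$, the *excess risk* of $\hat f$ at rank $R$ is $\mathcal L_R(\hat f)-\inf_{f\in\mathcal F}\mathcal L_R(f)$.

**Definition 3.1 (Regularity).** Let $0<\delta\le1$. A sequence $(\mathcal L_j)_{j\ge1}$ is *$\delta$-regular* if
$$\mathcal L_j=\mathbb E\,F\Big(\frac{a_1+\dots+a_j}{j}\Big),$$
where, for some $p$ and some norm on $\mathbb C^p$:

1. the $a_k$ are i.i.d. in a convex set $\mathcal C\subset\mathbb R^p$, and $\mathbb Ee^{\|a_1\|}\le e$;
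2. $F:\mathcal C\to[0,1]$ is measurable;
3. if $\mathcal U\subset\mathbb C^p$ is the open $\delta$-neighborhood of $\{x\in\mathcal C:\|x\|\le3\}$, then $F$ agrees on $\mathcal C\cap\mathcal U$ with a holomorphic function on $\mathcal U$ of modulus at most 2.

A learning problem is *$\delta$-regular* if, for every model in $\mathcal F$ and every task, the risks conditional on that task form a $\delta$-regular sequence.

Here $a_k$ encodes the initial state of component $k$, and $F$ contains all of finetuning and prediction. Only $\delta$ must be common to the tasks and models, and the learner needs to know nothing else about the representation. The limit $\mathcal L_\infty$ exists by Lemma 1.

### 3.2 Regular pipelines

**Gradient descent.** Consider one adapted $n\times m$ matrix. Initialize $u_k=0$ and $v_k\sim N(0,I_m)$, and update simultaneously by
$$u_k\leftarrow u_k-\eta_tG_tv_k,\qquad v_k\leftarrow v_k-\eta_t'G_t^\top u_k,\qquad 0\le\eta'_t\le\eta_t.$$
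Here $G_t$ is the gradient in $X$ of the finetuning loss at step $t$.

**Proposition 1.** *Let $K\ge1$ and $\sum_t\eta_t\le K$. Suppose that for every task and model there is a real matrix $P$ with $\|P\|_F\le K$ such that:*

- *the finetuning losses have the form $\ell_t(XP)$;*
- *the risk, given the task and the final update, has the form $H(XP)$, with $H\in[0,1]$ on real inputs;*
- *$\nabla\ell_t$ and $H$ extend holomorphically to $\{Y:\|\operatorname{Im}Y\|_F<1/K\}$, where $\|\nabla\ell_t\|_{\rm op}\le K$ and $|H|\le K$.*

*Then the problem is $\delta$-regular, with $\delta$ depending only on $K$.*

For example, adapt one layer of a tanh network under the logistic loss. Let the inputs $h_i$ to that layer have norm at most 1, and let the later weights have bounded operator norms. Let the LoL model be a GL-net that applies a tanh MLP to $\Phi X\Psi^\top$, with bounded operator norms and bounded $\|\Psi\|_F$. Use a tanh output, a task label in $[-1,1]$, and the loss $(f-y)^2/4$.

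Take the columns of $P$ to be the $h_i$ and the columns of $\Psi^\top$. Since tanh and the logistic loss have bounded derivatives on a complex strip, the hypotheses hold. The constant $K$ depends on the norm bounds, the depths, the total step size and the number of examples. It does not depend on the widths.

If $\eta_t'=0$, infinite rank is exactly full finetuning of that matrix, because $\mathbb Evv^\top=I$. The low-rank updates themselves are far from this limit. After one step at rank $j$, their mean squared relative error in Frobenius norm is $(m+1)/j$.

**Noisy observations.** Gaussian noise can take the place of every smoothness assumption.

**Proposition 2.** *Suppose that the initialization law has finite support and that the label is determined by the task. For $0\le t\le T$, let*
$$o_t=M_t(X_t)+\tau g_t,$$
*where the $g_t$ are independent standard Gaussian vectors. The linear maps $M_t$ are fixed by the task for $t<T$, and by the model for $t=T$. Assume that:*

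- *at step $t$, each component is updated by a measurable function of its state, the task and $o_0,\dots,o_t$;*
- *the prediction is a measurable function of $o_T$;*
- *$\|M_t(uv^\top)\|_2\le1$ for every reachable component.*

*Then the problem is $\delta$-regular with $\delta=\min\{1,\tau/\sqrt{T+1}\}$.*

For instance, online least squares on a linearized network with Gaussian label noise sees $X_t$ only through such an observation. The optimizer can be Adam or sign descent, and any number of layers can be adapted. The LoL model can have a ReLU head, provided noise is added to its linear features.

### 3.3 Signed empirical risk minimization

Given weights $w_1,\dots,w_r$, put $W=\sum_j|w_j|$. Draw ranks $j_1,\dots,j_N$ independently with probabilities $|w_j|/W$. Collect one labeled adapter $(X^{(i)},y_i)$ at each rank $j_i$, and minimize
$$\widehat{\mathcal L}(f)=\frac WN\sum_{i=1}^N\operatorname{sign}(w_{j_i})\,\operatorname{loss}\big(f(X^{(i)}),y_i\big).\tag{1}$$
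As usual, we assume that the suprema below are measurable and that a measurable minimizer exists.

Let $\operatorname{Rad}_N(\mathcal F)$ be the supremum, over distributions of ranks in $\{1,\dots,r\}$, of
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1N\sum_i\sigma_i\operatorname{loss}\big(f(X^{(i)}),y_i\big)\Big|,$$
where the $\sigma_i$ are independent uniform signs. For a finite class, it is at most $\sqrt{2\log(2|\mathcal F|)/N}$.

## 4 Theory

The letters $c$ and $C$ denote positive absolute constants, unless they carry subscripts. The proofs are in the appendices.

**Theorem 1 (Extrapolation).** *Let $0<\varepsilon\le1/2$ with $\log(1/\varepsilon)\le c\delta^2r$, and let $r\le R\le\infty$. Put*
$$\Lambda=C\exp\Big(C\sqrt{\log^3(1/\varepsilon)/(\delta^2r)}\Big).$$
*There are explicit weights $w_1,\dots,w_r$, depending only on $\delta,r,R,\varepsilon$, such that $\sum_j|w_j|\le\Lambda$ and*
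$$\Big|\mathcal L_R(f)-\sum_{j\le r}w_j\mathcal L_j(f)\Big|\le\Lambda\varepsilon$$
*for every model in every $\delta$-regular problem. In particular, a model with risk at most $\varepsilon$ at all ranks up to $r$ has risk at most $2\Lambda\varepsilon$ at every rank.*

**Theorem 2 (Learning).** *In the setting of Theorem 1, suppose that $\operatorname{Rad}_N(\mathcal F)\le\varepsilon$. Then the minimizer of (1) has expected excess risk at most $6\Lambda\varepsilon$ at rank $R$. This is $O(\varepsilon)$ when $\delta^2r\ge C\log^3(1/\varepsilon)$. For $\varepsilon=e^{-c\delta^2r}$ it is $O(e^{-c\delta^2r/2})$.*

In the lower bounds, a learner may choose its training ranks adaptively, inspect the factors, and output any predictor. The hard instances have dimension depending on $N$ and the ranks.

**Theorem 3 (Optimality).** *For all $N$, $r$ and $\delta$, there are two $\delta$-regular problems, sharing a class of two models, with the following property. Every learner using $N$ adapters of rank at most $r$ has, on one of them, expected excess risk at infinite rank at least $ce^{-\delta r}$. If $\log N\le\delta^2r$, the problems can be chosen so that the bound is*
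$$cN^{-1/2}\exp\Big(c\sqrt{\log^3N/(\delta^2r)}\Big).\tag{2}$$
*For $N\ge16$ and $\log N\le r$, there are also two gradient descent problems, satisfying Proposition 1 with $K=1$, for which the bound is*
$$cN^{-1/2}\exp\Big(c\sqrt{(\log N/\log\log N)^3/r}\Big).\tag{3}$$

For two models and $N\ge16$, take $\varepsilon=2/\sqrt N$ in Theorem 2. Together with (2), this gives the minimax rate in the abstract. Bound (3) shows that the cubic threshold persists for ordinary gradient descent, up to a power of $\log\log N$.

**Theorem 4 (A fixed set of ranks).** *Let $r_1,\dots,r_J$ be distinct, and let $1\le R\le\infty$. Put $\Pi=\prod_i|1/R-1/r_i|$.*

1. *In a $\delta$-regular problem, polynomial interpolation of the points $(1/r_i,\mathcal L_{r_i}(f))$ predicts $\mathcal L_R(f)$ within $C_{J,\delta}\Pi$. Minimizing this prediction gives excess risk at most $2C_{J,\delta}\Pi$.*
2. *For every $N$, every learner restricted to these ranks has expected excess risk at least $5^{-J}\Pi/10$ on some $\delta$-regular problem with two models.*
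3. *In a $\delta$-regular problem, $\mathcal L_R(f)\le2\mathcal L_r(f)+C_\delta/r^2$ whenever $R\ge r$.*

For training at rank 4, the quantity $\Pi$ equals $3/4$ at rank 1 and is at most $1/4$ at every other rank. This agrees qualitatively with the experiment of Putterman et al. (2024). We do not claim that their pipeline satisfies our hypotheses.

Finally, neither regularity nor the negative weights can simply be dropped.

**Proposition 3.** *The following hold for classes of two models.*

1. *Suppose $\mathbb E[y\mid X]$ is only assumed 1-Lipschitz in Frobenius norm. For every $N$, learning from ranks at most $r$ has worst-case expected excess risk at least $1/(20\sqrt r)$ at rank $2r$. For the nuclear norm, the bound is $1/20$.*
2. *There is a 1-regular problem in which minimizing any convex combination of $\mathcal L_1,\dots,\mathcal L_r$ gives excess risk at least $1/(40r)$ at infinite rank.*

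## 5 Conclusion

For regular problems with fixed $\delta$, a dataset of $N$ adapters of rank $O(\log^3N)$ supports learning at every higher rank at the usual statistical rate. No smaller order of rank suffices in the worst case. Theorems 1 and 2 use only Definition 3.1, so they also apply to other analytic functions of i.i.d. averages, such as mean-pooled set models with bounded features and analytic heads and losses.

The results are asymptotic, and we have not tested them experimentally. The radius in Proposition 1 can be extremely small for long training runs. We do not prove a width-independent radius when many nonlinear layers are adapted together, and we do not cover the $1/\sqrt{\text{rank}}$ scaling. With unlimited data, our bounds leave the dependence on $\delta$ open between $e^{-\delta r}$ and $e^{-c\delta^2r}$.

## A Proof of Regularity: Propositions 1 and 2

We use the following form of the Schwarz lemma. If a holomorphic map $b$ between normed spaces is bounded by $M$ on the ball of radius $\rho$ about $x$, then on that ball
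$$\|b(x')-b(x)\|\le(2M/\rho)\|x'-x\|.\tag{4}$$

**Proof of Proposition 1.** Fix the task and the model. Let $z_k=(u_k,P^\top v_k)$ and $S=j^{-1}\sum_kz_kz_k^\top$. The upper right block of $S$ is $Y=XP$. Since $G_t=\nabla\ell_t(Y)P^\top$, a step with $\eta_t>0$ sends $z_k$ to $(I-\eta_tB_t)z_k$, where
$$B_t=\begin{pmatrix}0&\nabla\ell_t(Y)\\(\eta'_t/\eta_t)P^\top P\,\nabla\ell_t(Y)^\top&0\end{pmatrix},\qquad\|B_t\|_{\rm op}\le K^3.$$
Thus $S$ follows a recursion that does not involve the rank:
$$S_{t+1}=(I-\eta_tB_t)S_t(I-\eta_tB_t)^\top.$$

Let $F(S_0)$ be $H$ evaluated at the upper right block of the last iterate. Let $\mathcal C$ be the space of all real matrices of this size, with norm $\|S\|=\|S\|_F/(4K^2)$. Take $a_k=z_kz_k^\top$ at initialization. By convexity,
$$\mathbb Ee^{\|a_k\|}=\mathbb Ee^{\|P^\top v_k\|^2/(4K^2)}\le\mathbb E_{g\sim N(0,1)}e^{g^2/4}=\sqrt2.$$

If $S_0$ is real and $\|S_0\|\le3$, then all iterates lie in the real Frobenius ball of radius $12K^2e^{2K^4}$. Write the recursion as $S_{t+1}=S_t+\eta_tb_t(S_t)$. On the complex $1/K$-neighborhood of this ball, $b_t$ is holomorphic and bounded in terms of $K$.

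By (4), the distance between a perturbed trajectory and the real one grows by a factor of at most $1+C_K\eta_t$ per step, as long as it stays below $1/K$. The total factor is at most $e^{KC_K}$. For $\delta$ small enough in terms of $K$, an initial perturbation of norm less than $\delta$ therefore stays below $1/(2K^2)$ in Frobenius norm. So $F$ is holomorphic on $\mathcal U$. Applying (4) to $H$ gives $|F|\le2$ there. ∎

**Proof of Proposition 2.** Let $\Omega$ be the support of the initialization law. Let $a_k\in\mathbb R^\Omega$ be the indicator vector of the initial state of component $k$. Use the $\ell_1$ norm, and let $\mathcal C$ be the probability simplex.

Fix the task and the model. Given $o_0,\dots,o_{t-1}$, a component started at $\omega$ has a state $(u_t(\omega),v_t(\omega))$ that does not depend on the other components. If the empirical initial distribution is $\nu$, then $o_t$ has conditional mean
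$$m_t(\nu)=\sum_\omega\nu_\omega M_t\big(u_t(\omega)v_t(\omega)^\top\big).$$
This is linear in $\nu$. With $\gamma$ denoting the density of $N(0,\tau^2I)$, the conditional risk is
$$F(\nu)=\int\operatorname{loss}(o_T)\prod_{t=0}^T\gamma\big(o_t-m_t(\nu)\big)\,do_0\cdots do_T.$$

The integrand is entire in $\nu$ and locally dominated, so $F$ is entire. For complex $m$,
$$|\gamma(o-m)|=\gamma(o-\operatorname{Re}m)\,e^{\|\operatorname{Im}m\|^2/(2\tau^2)}.$$
On $\mathcal U$ we have $\|\operatorname{Im}m_t\|\le\|\operatorname{Im}\nu\|_1<\delta$. Integrating in the order $o_T,\dots,o_0$ gives $|F|\le e^{(T+1)\delta^2/(2\tau^2)}<2$. ∎

## B Proof of Extrapolation and Learning: Theorems 1 and 2

We first approximate the risk by a polynomial in the inverse rank. We then extrapolate this polynomial from integer ranks.

**Lemma 1.** *Let $(\mathcal L_j)$ be $\delta$-regular. Let $d\ge1$ be an integer, and put $A=200d/\delta^2$. There is a polynomial $h$ with $|h(s)|\le3$ for all complex $|s|\le1/A$, such that*
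$$|\mathcal L_R-h(1/R)|\le16\Big(\frac A{2R}\Big)^d\qquad\text{for all integers }R\ge A.$$
*Moreover, $\mathcal L_\infty=h(0)=F(\mathbb Ea_1)$.*

**Proof.** Let $\bar x=\mathbb Ea_1$, so that $\bar x\in\mathcal C$ and $\|\bar x\|\le1$. Put $\xi_i=a_i-\bar x$ and $Z_k=\sum_{i\le k}\|\xi_i\|$. Then $\mathbb Ee^{Z_k}\le e^{2k}$. Since $z^m\le(m/e)^me^z$ for $z\ge0$,
$$\mathbb EZ_k^m\le m^m\qquad(m\ge\max\{1,2k\}).\tag{5}$$

*Step 1: mixed differences.* For $x\in\mathcal C$ with $\|x\|\le3$, define
$$\beta_k(x,s)=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}F\Big(x+s\sum_{i\in I}\xi_i\Big).$$
Using the extension of $F$, this is holomorphic for $|s|<\delta/Z_k$ and bounded there by $2^{k+1}$. Its Taylor coefficients therefore satisfy
$$|\beta_{k,m}(x)|\le2^{k+1}(Z_k/\delta)^m.\tag{6}$$

By inclusion and exclusion, $\beta_{k,m}(x)$ is the sum of the terms $D^mF(x)[\xi_{i_1},\dots,\xi_{i_m}]/m!$ in which every index $1,\dots,k$ occurs. If $m<2k$, some index in each term occurs exactly once. The $\xi_i$ are independent and centered, so
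$$\mathbb E\beta_{k,m}(x)=0\qquad(m<2k).\tag{7}$$

Suppose now that $s>0$ and that all the arguments of $F$ in $\beta_k(x,s)$ lie in $\mathcal C$. With $\theta=sZ_k/\delta$, we claim that
$$\Big|\beta_k(x,s)-\sum_{m<2d}\beta_{k,m}(x)s^m\Big|\le2^{k+3}(2\theta)^{2d}.$$
If $\theta\le1/2$, sum the tail of the series using (6). If $\theta>1/2$, use $|\beta_k|\le2^k$ and $\sum_{m<2d}\theta^m\le2(2\theta)^{2d}$. Taking expectations and using (5) and (7), we get, for $k\le d$,
$$\Big|\mathbb E\beta_k(x,s)-\sum_{m=2k}^{2d-1}\mathbb E\beta_{k,m}(x)s^m\Big|\le2^{k+3}(4ds/\delta)^{2d}.\tag{8}$$

*Step 2: adding components one at a time.* Fix $R\ge A$. Using independent copies $\xi'_i$, put
$$x_j=\bar x+\frac1R\sum_{i\le j}\xi_i',\qquad\alpha_j=\mathbb EF(x_j),\qquad0\le j\le R.$$
Then $\alpha_R=\mathcal L_R$. For $j+k\le R$, the forward differences are $\Delta^k\alpha_j=\mathbb E\beta_k(x_j,1/R)$. All arguments of $F$ here are convex combinations of points of $\mathcal C$. Newton's formula with remainder gives
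$$\alpha_R=\sum_{k<d}\binom Rk\Delta^k\alpha_0+\sum_{j=0}^{R-d}\binom{R-1-j}{d-1}\Delta^d\alpha_j.\tag{9}$$
The coefficients in the second sum add up to $\binom Rd$.

If $\|x_j\|>3$, then $\sum_{i\le j}\|a_i'\|>2R$. By Markov's inequality, this has probability at most $e^{-R}\le(4d/(\delta R))^{2d}$. On this event we use $|\beta_d|\le2^d$. Off it, we condition on $x_j$ and apply (8) with $k=d$. Hence
$$|\Delta^d\alpha_j|\le2^{d+4}\big(4d/(\delta R)\big)^{2d}.$$

Define
$$h(s)=\sum_{k<d}\binom{1/s}{k}\sum_{m=2k}^{2d-1}\mathbb E\beta_{k,m}(\bar x)s^m.$$
The $k$th term is a polynomial divisible by $s^k$, so $h(0)=F(\bar x)$. Combining (8), (9) and $\sum_{k\le d}\binom Rk\le(eR/d)^d$ gives
$$|\mathcal L_R-h(1/R)|\le\Big(\frac{eR}d\Big)^d2^{d+4}\Big(\frac{4d}{\delta R}\Big)^{2d}=16\Big(\frac{32ed}{\delta^2R}\Big)^d\le16\Big(\frac A{2R}\Big)^d.$$
Letting $R\to\infty$ identifies $\mathcal L_\infty$.

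*Step 3: the bound on the disc.* Let $0<|s|\le1/A$ and $1\le k<d$. For $2k\le m<2d$, consecutive numbers $(m|s|/\delta)^m$ have ratio at most $2ed|s|/\delta\le1/2$. By (5) and (6), the inner sum in $h$ is at most $2^{k+2}(2k|s|/\delta)^{2k}$ in modulus. Also $|\binom{1/s}k|\le(2e/(k|s|))^k$. The $k$th term is therefore at most
$$4\big(16ek|s|/\delta^2\big)^k\le4\cdot4^{-k}.$$
The term $k=0$ is $F(\bar x)$. Summing gives $|h|\le3$. ∎

**Lemma 2.** *Let $d\ge1$ be an integer, and let $A\ge d$, $r\ge28A$ and $r\le R\le\infty$. Put $\Lambda_0=C\exp(11d\sqrt{A/r})$. There are real weights $w_j$, supported on the integers in $[A,r]$, such that $\sum_j|w_j|\le\Lambda_0$ and*
$$\Big|h(1/R)-\sum_jw_jh(1/j)\Big|\le\Lambda_02^{-d}$$
*for every polynomial $h$ with $|h|\le1$ on the complex disc $|s|\le1/A$.*

**Proof.** *Step 1: extrapolating from real ranks.* Let $I=[2/r,\,1/(7A)]$, which has length at least $1/(14A)$. Let $s_0,\dots,s_d$ be the extremal points of the Chebyshev polynomial $T_d$, transferred affinely to $I$. Let $\gamma_0,\dots,\gamma_d$ be the values at $1/R$ of their Lagrange basis polynomials.

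Since $1/R$ lies outside $I$, the $\gamma_i$ alternate in sign. Interpolating $T_d$ itself therefore gives
$$\sum_i|\gamma_i|\le T_d(1+56A/r)\le\exp\big(11d\sqrt{A/r}\big),$$
where we used $T_d(1+y)\le e^{d\sqrt{2y}}$. On $|s|\le1/(7A)$, the polynomial $h$ is within $2^{-d}$ of its Taylor polynomial of degree $d$. Hence
$$\Big|h(1/R)-\sum_i\gamma_ih(s_i)\Big|\le\Big(1+\sum_i|\gamma_i|\Big)2^{-d}.\tag{10}$$

*Step 2: replacing a real rank by integers.* Fix $\zeta=1/s_i\in[7A,r/2]$. We find weights $b_j$ on the integers in $[A,r]$ such that
$$\sum_j|b_j|\le C,\qquad\Big|h(1/\zeta)-\sum_jb_jh(1/j)\Big|\le2^{-d}.\tag{11}$$
This is trivial for integer $\zeta$, so assume $x=\zeta-\lfloor\zeta\rfloor>0$.

Use the $2d$ nodes $\lfloor\zeta\rfloor-d+1,\dots,\lfloor\zeta\rfloor+d$. Let $\omega$ be the monic polynomial with these roots, and let $l_j$ be their Lagrange basis. With $\operatorname{sinc}z=(\sin z)/z$, set
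$$b_j=l_j(\zeta)\operatorname{sinc}\big((j-\zeta)/10\big).$$

By log-convexity of the gamma function,
$$|\omega(\zeta)|\le x(1-x)\prod_{k=1}^{d-1}(k+\tfrac12)^2=\frac4\pi x(1-x)\Gamma(d+\tfrac12)^2\le2x(1-x)\,d!\,(d-1)!.$$
At each node, $|\omega'(j)|\ge d!\,(d-1)!$. Thus $|l_j(\zeta)|\le2\min\{1,|j-\zeta|^{-1}\}$. The sinc factor gives $|b_j|\le20\min\{1,|j-\zeta|^{-2}\}$, which proves the first half of (11).

For the second half, interpolate $G(z)=h(1/z)\operatorname{sinc}((z-\zeta)/10)$ at these nodes. On the disc $|z-\zeta|\le5d$ we have $|z|\ge2A$. So $G$ is holomorphic there, and $|G|\le e^{d/2}$. On the boundary circle, $|\omega(z)|\ge(4d)^{2d}$, whereas $|\omega(\zeta)|\le d^{2d}$. Hermite's formula bounds the interpolation error at $\zeta$ by
$$\Big|\frac1{2\pi i}\oint\frac{\omega(\zeta)G(z)}{\omega(z)(z-\zeta)}\,dz\Big|\le e^{d/2}16^{-d}\le2^{-d}.$$
This proves (11). Substituting (11) for each $h(s_i)$ in (10) gives the weights. ∎

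**Proof of Theorem 1.** Take $d=\lceil\log_2(1/\varepsilon)\rceil$ and $A=200d/\delta^2$. For small $c$, the hypothesis gives $r\ge28A$. Use the weights of Lemma 2, and note that $d\sqrt{A/r}=\sqrt{200d^3/(\delta^2r)}$.

Fix a task and a model, and let $h$ be given by Lemma 1. It approximates the conditional risk within $16\cdot2^{-d}$ at rank $R$ and at every rank in the support of $w$. Applying Lemma 2 to $h/3$, the total error is at most
$$(16+19\Lambda_0)2^{-d}\le\Lambda\varepsilon.$$
The weights do not depend on the task, so we may average over tasks. ∎

**Proof of Theorem 2.** We have $\mathbb E\widehat{\mathcal L}(f)=\sum_jw_j\mathcal L_j(f)$. In the usual symmetrization argument, the signs of the weights are absorbed by the uniform signs $\sigma_i$. With Theorem 1, this gives
$$\mathbb E\sup_f|\widehat{\mathcal L}(f)-\mathcal L_R(f)|\le2W\operatorname{Rad}_N(\mathcal F)+\Lambda\varepsilon\le3\Lambda\varepsilon.$$
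The excess risk of the minimizer is at most twice this supremum. For the last claim, choose $c$ so small that $C\sqrt c\le1/2$. ∎

## C Proof of Optimality: Theorem 3 and Proposition 3

### C.1 Reduction to a test function

Initialize $u_k=0$, with $v_k$ uniform on the unit sphere of $\mathbb R^n$. Take one gradient step of size 1 on the loss $-\operatorname{tr}X$. This sets $u_k=v_k$, so the updates at rank $j$ and at infinite rank are
$$X_{[j]}=\frac1j\sum_{k\le j}v_kv_k^\top,\qquad X_{[\infty]}=I/n.$$
For fixed $j$, the $j$ nonzero eigenvalues of $X_{[j]}$ tend to $1/j$ in probability as $n\to\infty$.

Given a real function $Q$ with $|Q|\le1/2$, consider the two problems with labels $y\in\{-1,1\}$ and
$$\mathbb E[y\mid X]=\pm Q(X).$$
Use the zero-one loss and the class of two constant predictors. Their conditional risks are $(1\pm Q)/2$.

To check regularity, take $a_k=v_kv_k^\top$, the nuclear norm $\|\cdot\|_*$, and the set $\mathcal C$ of positive semidefinite matrices of trace one. Both problems are then $\delta$-regular provided that
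$$Q\text{ is a polynomial and }|Q(X)|\le1/2\text{ for all complex }X\text{ with }\|X\|_*\le1+\delta.\tag{12}$$

**Lemma 3.** *Let the training ranks lie in a finite set $S$. Suppose $|Q|\le1/2$ and, for every $j\in S\cup\{R\}$, that $Q(X_{[j]})$ tends in probability to a constant $q_j$ as $n\to\infty$. Suppose also that $q_R\ne0$ and $|q_j|\le1/(4\sqrt N)$ for $j\in S$. Then, for large $n$, every learner has expected excess risk at least $|q_R|/5$ at rank $R$ on one of the two problems.*

**Proof.** The adapters have the same law in both problems. Given an adapter, the Kullback–Leibler divergence between the label laws is at most their $\chi^2$ divergence, which is $4Q^2/(1-Q^2)\le6Q^2$. By the chain rule, the divergence between the full samples is at most
$$6N\max_{j\in S}\mathbb EQ(X_{[j]})^2,$$
even if the ranks are chosen adaptively. For large $n$ this is below $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$.

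At rank $R$, a predictor $f$ has excess risks $(|\mathbb EQ|\mp\mathbb E[fQ])/2$ in the two problems, and $|\mathbb E[fQ]|\le\mathbb E|Q|$. The average of the learner's two expected excess risks is therefore at least $|\mathbb EQ|/2-\mathbb E|Q|/4$. This tends to $|q_R|/4$. ∎

The proof uses nothing about how the adapters were produced.

### C.2 Polynomials that count collisions

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of a complex matrix $X$. For $0\le k\le D$, define
$$P_{D,k}(X)=\sum_{i_1,\dots,i_D\text{ distinct}}\lambda_{i_1}^2\cdots\lambda_{i_k}^2\,\lambda_{i_{k+1}}\cdots\lambda_{i_D}.$$
This is symmetric in the eigenvalues, so it is a real polynomial in the entries of $X$. If $X$ has $j$ nonzero eigenvalues, all equal to $s=1/j$, then
$$P_{D,k}(X)=s^k\prod_{i=0}^{D-1}(1-is).\tag{13}$$

Expand $(\sum_i|\lambda_i|)^{D+k}$, and keep only the index sequences with exactly $k$ pairs of equal indices and $D-k$ singletons. There are $(D+k)!/((D-k)!\,k!\,2^k)$ such patterns. Each contributes at least $|P_{D,k}(X)|$. Since $\sum_i|\lambda_i|\le\|X\|_*$ by Weyl's inequality,
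$$\frac{(D+k)!}{(D-k)!\,k!\,2^k}\,|P_{D,k}(X)|\le\|X\|_*^{D+k}.\tag{14}$$

**Proof of Theorem 3.** *The bound for every $N$.* Take
$$Q=\tfrac12(1+\delta)^{-r-1}P_{r+1,0}.$$
It satisfies (12) by (14), and it vanishes on matrices of rank at most $r$. By (13), $q_\infty=\frac12(1+\delta)^{-r-1}$. Lemma 3 gives the bound $ce^{-\delta r}$.

*The bound (2).* Put $d=\lfloor(\log N)/14\rfloor$. If $d=0$, the exponential in (2) is bounded, and the constant $Q=1/(4\sqrt N)$ suffices. Otherwise set
$$D=\lceil2d/\delta\rceil,\qquad L=4d/D^2,\qquad x_0=1/(rL).$$
Since $2d/\delta\le D\le3d/\delta$,
$$\frac d{\delta^2r}\le x_0\le\frac{9d}{4\delta^2r}\le1.$$

Write
$$g(x)=T_d(1+x_0-x)=\sum_{k\le d}g_kx^k,\qquad\widetilde Q=\sum_{k\le d}g_kL^{-k}P_{D,k}.$$
The absolute values of the coefficients of $T_d$ sum to at most $(1+\sqrt2)^d$. Hence $\sum_k|g_k|\le8^d$.

For $1\le k\le d\le D/2$, the factor in (14) is at least $(3D^2/4)^k/(2k)^k\ge L^{-k}$. On the complex ball $\|X\|_*\le1+\delta$, it follows that
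$$|\widetilde Q(X)|\le8^d(1+\delta)^{3D/2}\le e^{7d}\le\sqrt N.$$
So $Q=\widetilde Q/(4\sqrt N)$ satisfies (12).

By (13), $\widetilde Q(X_{[j]})$ tends to $\psi(1/j)$, where
$$\psi(s)=g(s/L)\prod_{i=0}^{D-1}(1-is).$$
We claim that $|\psi(1/j)|\le1$ for every $j\le r$. If $j<D$, the product vanishes. Otherwise, put $x=1/(jL)\ge x_0$. The product lies between 0 and $e^{-D(D-1)/(2j)}\le e^{-dx}$. For $x\le x_0+2$ we have $|g(x)|\le1$. For larger $x$ we have $|g(x)|\le(2x)^d\le e^{dx}$. This proves the claim.

At infinite rank,
$$\psi(0)=T_d(1+x_0)\ge\tfrac12\big(1+\sqrt{2x_0}\big)^d\ge\tfrac12\exp\Big(\tfrac12\sqrt{d^3/(\delta^2r)}\Big).$$
Since $d\ge(\log N)/28$, Lemma 3 gives (2).

*The bound (3).* In Proposition 1, take $m=n$, $P=I/\sqrt n$, and one step of size 1 on $\ell(Y)=-\operatorname{tr}Y$. Then
$$Y=XP=\frac1{jn}\sum_{k\le j}v_kv_k^\top.$$
The polynomial $\kappa(Y)=\sum_{a,b}Y_{ab}^2$ tends to $1/j$ in probability as $n\to\infty$, and to 0 at infinite rank.

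Build $\psi$ as above with $\delta=1$ and $d=\lfloor c\log N/\log\log N\rfloor$. The case $d=0$ is again handled by a constant. Otherwise $D=2d$, $L=1/d$, $x_0=d/r\le1$, and
$$|\psi(s)|\le\big(Cd(1+|s|)\big)^{3d}.$$
If $\|\operatorname{Im}Y\|_F<1$, then $|\kappa|\le\operatorname{Re}\kappa+2$. On this set, for small $c$,
$$|\psi(\kappa)e^{-\kappa}|\le(Cd)^{6d}\le\sqrt N.$$
So $Q=\psi(\kappa)e^{-\kappa}/(4\sqrt N)$ gives two problems satisfying Proposition 1 with $K=1$. We have $|q_j|\le1/(4\sqrt N)$ for $j\le r$, and $q_\infty=\psi(0)/(4\sqrt N)$. Lemma 3 gives (3). ∎

**Proof of Proposition 3.** For part 1, let $Q$ be half the distance from $X$ to the matrices of rank at most $r$, in the relevant norm. It vanishes at all training ranks. The limit $q_{2r}$ is $1/(4\sqrt r)$ for the Frobenius norm and $1/4$ for the nuclear norm. Apply Lemma 3.

For part 2, take $Q=(\operatorname{tr}X^2-1/(2r))/10$, which satisfies (12) with $\delta=1$. Since $\operatorname{tr}X_{[j]}^2\ge1/j$, it is positive at every training rank. For $n\ge4r$ we have $Q(I/n)\le-1/(40r)$. Every convex combination of the training risks thus selects the wrong constant. ∎

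## D Proof for a Fixed Set of Ranks: Theorem 4

**Part 1.** Fix the task and the model. Define $\varphi(1/j)$ to be the conditional risk at rank $j$, on the set $E=\{1,\frac12,\frac13,\dots\}\cup\{0\}$. Apply Lemma 1 with $d=2J$, and let $\pi$ be the Taylor polynomial of $h$ of degree less than $2J$. Its coefficients are bounded in terms of $J$ and $\delta$. The difference $\rho=\varphi-\pi$ satisfies
$$|\rho(s)|\le C_{J,\delta}\,s^{2J}\qquad(s\in E).\tag{15}$$
For $s\le1/(2A)$, this follows from Lemma 1 and Cauchy's estimates. For larger $s$, it follows from boundedness.

If $s_0>\dots>s_k$ are points of $E$ and $k\ge1$, then $s_0-s_k\ge s_0^2/2$. The recursion for divided differences gives, by induction on $k\le J$,
$$|\rho[s_0,\dots,s_k]|\le4^kC_{J,\delta}\,s_0^{2J-2k}.$$
The divided differences of $\pi$ on $[0,1]$ are also bounded. Hence those of $\varphi$ of order $J$ are bounded in terms of $J$ and $\delta$.

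The interpolation error is zero when $R$ is a training rank. Otherwise it equals
$$\varphi[1/r_1,\dots,1/r_J,1/R]\prod_i(1/R-1/r_i).$$
Averaging over tasks proves the claim.

**Part 2.** We may assume $\Pi>0$. In Appendix C.1, take
$$Q(X)=\tfrac12\,5^{-J}\prod_i\big(\operatorname{tr}X^2-1/r_i\big).$$
Each factor has modulus at most 5 when $\|X\|_*\le2$, so (12) holds. The limits $q_{r_i}$ vanish, and $|q_R|=5^{-J}\Pi/2$. Apply Lemma 3.

**Part 3.** The case $r=1$ is trivial, so let $r\ge2$. Fix the task. By (15) with $J=1$,
$$\varphi(s)=\alpha+\beta s+O_\delta(s^2).$$
If $\beta\ge0$, then $\varphi(1/R)\le\varphi(1/r)+O_\delta(r^{-2})$.

If $\beta<0$, nonnegativity of the risk at rank $\lfloor r/2\rfloor$ gives $\alpha+2\beta/r\ge-C_\delta r^{-2}$. Consequently,
$$\varphi(1/R)\le\alpha+O_\delta(r^{-2})\le2(\alpha+\beta/r)+O_\delta(r^{-2})=2\varphi(1/r)+O_\delta(r^{-2}).$$
Averaging over tasks completes the proof. ∎
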